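# Extending the Service Function Chain Placement Guarantee to Online Demands with Migration Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shang, Liu and Yang place and route service function chains (SFCs) on $n$ servers so that operating cost plus congestion cost is within $1+d\ln n$ of the optimum, where $d$ depends on ratios of the input parameters. Their theorem covers one time slot, and they observe that its proof fails once migrations are charged. We extend the guarantee to any number of slots with arbitrary migration costs, and we lower its factor on the operating and congestion costs. Suppose that chains have at most $k$ functions, and that no single function or flow can cause a congestion cost above $\rho$ times the optimum of its slot. Under the conditions used in the earlier analysis, $\rho\le d$. Our algorithm runs in polynomial time, uses no predictions, and has expected competitive ratio $O(k\rho\log n/\log\log n+k^2\log(kn))$ against an oblivious adversary. For constant $k$ and $\rho$ this is $O(\log n)$, which we prove optimal. For one slot without migration costs, the ratio is $O(k\log n/\log\log n)$ regardless of $\rho$. Over many slots, a polylogarithmic ratio independent of $\rho$ is impossible in polynomial time under a standard complexity assumption.

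**Index Terms**—service function chain, network congestion, migration cost, online algorithm, randomized rounding

## 1 Introduction

Network function virtualization runs services such as firewalls and proxies as virtual network functions (VNFs) on server clusters, called network points of presence (N-PoPs). A service function chain (SFC) sends its traffic through several VNFs in order. The operator chooses a host for each VNF and routes the flows between hosts. Cheap hosts attract load, so the operating cost has to be weighed against congestion on N-PoPs and links.

Shang, Liu and Yang [1] combine these terms in one objective, which we call the *service cost*. Their candidate path selection algorithm rounds a linear program (LP). Their Theorem 1 gives it the ratio $1+d\ln n$, where $n$ is the number of N-PoPs and $d$ grows with the spread of demands, capacities and weights.

When demands change, the placement changes too, and moving a VNF has a price. Section 3.3 of [1] shows that the proof of the theorem breaks at this point: independent rounding can migrate VNFs while the fractional solution stands still. The online algorithm of [1] relies on demand predictions, and a bound is argued for it only when migration is a small part of the total cost.

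In this paper we prove the missing guarantee. There are three obstacles. The congestion terms couple all chains. A chain of $k$ VNFs has $n^k$ placements. Finally, VNFs of one chain may have very different migration costs, so moving a cheap VNF must not drag an expensive one along. We decouple the chains with LP prices, and we split each chain recursively at VNFs that are expensive to move. Each subproblem learns a default host, which the LP may override for a fee.

Our contributions are as follows. Throughout, $\Lambda=O(\log n/\log\log n)$, and demands are independent of the algorithm's random choices.

- We give a polynomial-time online algorithm, priced default selection (PDS). Against any schedule with the same initial placement, service cost $\mathrm{Svc}^*$ and migration cost $\mathrm{Mig}^*$, its expected total cost is
$$O\big((1+k\rho)\Lambda\big)\,\mathrm{Svc}^*+O\big(k^2\log(kn)\big)\,\mathrm{Mig}^*.$$
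The granularity $\rho$ is defined in Section 2.1. It is at most $d$ under the conditions used in the analysis of [1].
- For the one-slot problem of [1], PDS has ratio $O(k\Lambda)$, with no dependence on $d$ or $\rho$. Standard pruning and rounding also give this special case. The new result is the guarantee with migration.
- We prove that the factor $\log n$ on $\mathrm{Mig}^*$ is necessary, already for $k=1$ and $\rho\le1$.
- We prove that some dependence on $\rho$ is necessary over many slots, unless NP has randomized quasi-polynomial-time algorithms.

Section 2 presents the model, the algorithm and its analysis. Section 3 proves the lower bounds. Section 4 discusses related work, and Section 5 concludes.

## 2 SFC Placement with Migration Costs

### 2.1 Optimization Model

We use the model of [1, Sections 2.1 and 3.1]. The network is a directed graph $(V,E)$ without parallel links. Chain $r\in R$ consists of VNFs $1,\dots,k_r$, with $k_r\le k$. Table 1 lists the main notation.

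**TABLE 1: Notations**

| Notation | Definition |
|---|---|
| $n$, $m$ | $\lvert V\rvert$ and $\max\{16,\lvert V\rvert+\lvert E\rvert\}$ |
| $\Lambda$ | $\ln m/\ln\ln m$, which exceeds 2 |
| $l_r(t)$ | demand of chain $r$ in slot $t$ |
| $\alpha^v_{r,x}$ | unit operating cost of VNF $x$ of chain $r$ on $v$ |
| $\delta_{r,x}$ | cost of one migration of that VNF |
| $M^v$, $N^e$ | capacities of N-PoP $v$ and link $e$ |
| $\lambda^v$, $\mu^e$ | their congestion weights |
| $\beta$, $\gamma$ | prices of N-PoP and link congestion |
| $\omega_v$, $\omega_e$ | $\beta\lambda^v/M^v$ and $\gamma\mu^e/N^e$ |
| $\varepsilon$, $H$, $\Gamma$ | $1/(6k)$, $\lceil\Lambda\rceil$ and $\ln(1+6kn)$ |

All data are nonnegative rationals. We assume that every $\omega_v$ is positive and that each slot has some positive demand. In slot $t$ the algorithm sees the demands $l_r(t)$. It then places each VNF on one N-PoP and chooses a unit flow $f\in[0,1]^E$ from each VNF to the next.

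**Service cost:** *Hop* $x$ of chain $r$ consists of VNF $x$ and, if $x<k_r$, its outgoing flow $f$. If the VNF is on $u$, the *usage vector* $y\in\mathbb R_+^{\{0\}\cup V\cup E}$ of the hop has
$$y(0)=\alpha^u_{r,x}l_r(t),\qquad y(u)=\omega_u l_r(t),\qquad y(e)=\omega_e l_r(t)f^e\quad(e\in E),$$
and is zero elsewhere. Define
$$\|y\|=y(0)+\max_{v\in V}y(v)+\max_{e\in E}y(e).$$
The service cost of a slot is the norm of the sum of all usage vectors. This is exactly the objective $\mathcal G+\beta Y+\gamma Z$ of [1]. Let $OPT_t$ be its minimum in slot $t$, and let $\mathrm{Svc}$ be its sum over the slots of a schedule.

**Migration cost:** The *distance* between two placements is the sum of $\delta_{r,x}$ over the VNFs that they place differently. Our $\delta_{r,x}$ covers both leaving one host and entering another. Let $\mathrm{Mig}$ be the total distance that a schedule travels from a given initial placement, which is common to all schedules.

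**Caps and granularity:** A schedule *respects* caps $B_1,B_2,\dots$ if, in each slot $t$, every hop has $y(q)\le B_t$ for all $q\in V\cup E$. Every schedule respects
$$\hat B_t=\max_{q\in V\cup E}\omega_q\cdot\max_r l_r(t).$$
The *granularity* is $\rho=\max_t\hat B_t/OPT_t$. It can be bounded in two ways.

First, the chain of largest demand must be placed somewhere, so $OPT_t\ge\min_v\omega_v\cdot\max_r l_r(t)$. Hence, for every demand sequence,
$$\rho\le D:=\frac{\max_{q\in V\cup E}\omega_q}{\min_{v\in V}\omega_v}.$$

Second, the parameter of [1] satisfies
$$d\ge\max\left\{\frac{\lambda_{max}l_{max}M_{max}}{\lambda_{min}l_{min}M_{min}},\ \frac{\mu_{max}l_{max}N_{max}}{\mu_{min}l_{min}N_{min}}\right\}.$$
The proof of [1, Lemma 4] uses that the N-PoP congestion of the LP optimum is at least $\lambda_{min}l_{min}/M_{max}$. The proof of [1, Lemma 5] needs the analogous lower bound $\mu_{min}l_{min}/N_{max}$ for links. In a slot where both bounds hold, $\hat B_t\le d\cdot OPT_t$. Thus $\rho\le d$ when they hold in every slot.

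### 2.2 Priced Default Selection Algorithm

**Splitting tree:** Add dummy positions $0$ and $k_r+1$ to chain $r$, both at a dummy location $\bot$. An interval $I=(i,j)$ *contains* the VNFs $i<x<j$. Let $\Delta_I$ be the sum of their migration costs.

The root of the tree is $(0,k_r+1)$. An interval $(x,x+1)$ is a leaf and stands for hop $x$, where hop 0 has usage zero. Every other interval $I=(i,j)$ has a *pivot* $x_I$ and children $I^-=(i,x_I)$ and $I^+=(x_I,j)$.

To choose the pivot, call a VNF in $I$ *heavy* if its migration cost is at least $\Delta_I/(2k)$. The pivot is a weighted median of the heavy VNFs. That is, it is heavy, and the heavy VNFs on either side of it carry at most half of the total heavy cost. The tree has height at most $k$.

**States and defaults:** A *state* $s=(I,u,u')$ consists of an interval of some chain and locations for its two endpoints. Write $\Delta_s=\Delta_I$. Chain $r$ has one root state $s_r$. Placing the pivot of an internal state $s$ on $v$ leads to the states
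$$s_v^-=(I^-,u,v),\qquad s_v^+=(I^+,v,u').$$
A *descent* starts at $s_r$, chooses a host $v$ at each internal state it reaches, and continues in both $s_v^-$ and $s_v^+$. It visits one state per interval and places the whole chain.

Each internal state keeps a distribution $p_s$ on $V$ and a random *default* $h_s$ with that distribution. Initially, $h_s$ is the initial host of the pivot. The descents that always choose $h_s$ give the *default placement*. It is used only for accounting and need not be routable.

**The linear program:** In slot $t$ the algorithm receives a cap $B_t>0$, or sets $B_t=\hat B_t$ itself. For a leaf state $s$, let $K_s$ be the polytope of usage vectors of its hop that have the endpoint locations given by $s$ and respect $B_t$. It may be empty.

The variable $z_s$ is the probability of visiting $s$. The variables $a_{s,v}$ and $b_{s,v}$ are the probabilities of visiting $s$ and choosing $v$ by default and by override, respectively. All variables are nonnegative.

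$$\min\quad\Big\|\sum_{s\text{ leaf}}y_s\Big\|+\sum_{s\text{ internal}}\ \sum_{v\in V}\Delta_s b_{s,v}\tag{1}$$

subject to

$$
\begin{aligned}
&z_{s_r}=1 && r\in R,\\
&a_{s,v}\le p_s(v)z_s && s\text{ internal},\ v\in V,\\
&\textstyle\sum_v(a_{s,v}+b_{s,v})=z_s && s\text{ internal},\\
&z_{s'}=\textstyle\sum_{(s,v):\,s'\in\{s_v^-,s_v^+\}}(a_{s,v}+b_{s,v}) && s'\text{ not a root},\\
&y_s\in z_sK_s && s\text{ leaf}.
\end{aligned}
$$

The last constraint means the linear description of $K_s$, including its flow variables, with all constants multiplied by $z_s$. It forces $z_s=0$ when $K_s$ is empty. Let $F$ be the optimal value.

For $y\ge0$, $\|y\|$ is the maximum of $\langle g,y\rangle$ over all $g\ge0$ with $g(0)=1$, $\sum_vg(v)\le1$ and $\sum_eg(e)\le1$. LP duality gives such a vector $g$ for which replacing $\|\cdot\|$ by $\langle g,\cdot\rangle$ in (1) leaves the optimal value equal to $F$. We call $g$ the *price*.

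**Sampling a candidate:** Run an independent descent for each chain. At state $s$ with $h_s=v$, choose $v$ with probability $a_{s,v}/(p_s(v)z_s)$. Otherwise *override*, choosing $v'$ with probability proportional to $b_{s,v'}$. An override does not change $h_s$. At a leaf, use the flow that realizes $y_s/z_s\in K_s$.

**Updating the defaults:** Compute values $\Phi_s$ from the leaves upward. At a leaf, $\Phi_s=\min_{y\in K_s}\langle g,y\rangle$, which is $\infty$ if $K_s$ is empty. At an internal state, let
$$c_s(v)=\Phi_{s_v^-}+\Phi_{s_v^+},\qquad \underline c_s=\min_vc_s(v),\qquad \xi_s(v)=\min\{c_s(v)-\underline c_s,\ \Delta_s\},$$
with $\xi_s=0$ if $\underline c_s=\infty$. Then set
$$\bar\xi_s=\sum_vp_s(v)\xi_s(v),\qquad\Phi_s=\underline c_s+\bar\xi_s.$$

Let $\ell_s(v)=\varepsilon\xi_s(v)/\Delta_s\in[0,\varepsilon]$, with $\ell_s=0$ if $\Delta_s=0$, and let $\bar\ell_s=\sum_vp_s(v)\ell_s(v)$. With probability $\ell_s(h_s)$, redraw $h_s$ from the distribution $(1-\varepsilon)p_s(\cdot)+\varepsilon/n$. The new distribution of $h_s$ is
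$$p_s'(v)=p_s(v)\big(1-\ell_s(v)\big)+\bar\ell_s\big((1-\varepsilon)p_s(v)+\varepsilon/n\big).\tag{2}$$

**Algorithm 1** Priced Default Selection, slot $t$

```
Input: demands l_r(t), cap B_t, stored pairs (p_s, h_s)
Output: placement and routing for slot t
1: for round j = 1, ..., H do
2:     solve LP (1); record its value F and its price g
3:     sample a candidate using the current defaults
4:     compute the values of all states under g
5:     update h_s and p_s at every internal state
6: end for
7: deploy the candidate of a round with the smallest F
```

There are $O(|R|kn^2)$ states, so each slot solves $H$ linear programs of polynomial size. A random choice with rational probabilities counts as one step. Numerical precision is treated in the proof of Theorem 1.

The LPs, the prices, the distributions and the round selected in line 7 are deterministic functions of the input. Each default is updated with its own coins. Hence the defaults are mutually independent in every round.

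### 2.3 Proof of the Performance Guarantee

**Theorem 1.** *Fix any sequence of demands and positive caps. For every schedule that respects the caps, with costs $\mathrm{Svc}^*$ and $\mathrm{Mig}^*$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Svc}+\mathrm{Mig}]\le4\Lambda\,\mathrm{Svc}^*+140k^2\ln(1+6kn)\,\mathrm{Mig}^*+3k\Lambda\sum_tB_t.$$
*It can be implemented in polynomial time.*

Fix such a schedule and call it the *comparator*. In each round, write $W=\sum_r\Phi_{s_r}$. Lemma 1 concerns the splitting tree. Lemmas 2–4 charge the algorithm's cost to the numbers $W$, and Lemmas 5 and 6 charge these numbers to the comparator.

**Lemma 1.** *For each VNF $x$ of chain $r$, the sum of $\Delta_I$ over the intervals having $x$ as pivot or endpoint is at most $10k\delta_{r,x}$.*

*Proof.* The VNFs of an interval $I$ that are not heavy cost at most $\Delta_I/2$ in total. So the heavy ones cost at least $\Delta_I/2$. Each child of $I$ omits at least half of the heavy cost, which gives $\Delta_{I^\pm}\le3\Delta_I/4$.

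Let $I$ be the unique interval with pivot $x$. The intervals with endpoint $x$ form two downward paths, starting at $I^-$ and $I^+$. The required sum is therefore at most $\Delta_I+4(\Delta_{I^-}+\Delta_{I^+})\le5\Delta_I$. Since $x$ is heavy in $I$, we have $\Delta_I\le2k\delta_{r,x}$. □

**Lemma 2.** *In every round the LP is feasible, and $F\le W<\infty$.*

*Proof.* The comparator's solution for the slot, with every choice counted as an override, is feasible. Its leaf states have finite values. By upward induction, so do all its states, including the roots.

Build another feasible solution from the roots downward. At a state with $z_s>0$, put $a_{s,v}=p_s(v)z_s$ if $c_s(v)\le\underline c_s+\Delta_s$, and $a_{s,v}=0$ otherwise. Assign the rest of $z_s$, as an override, to a minimizer of $c_s$. Only states of finite value are reached. At each leaf, use a cheapest point of $K_s$ under $g$.

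By induction, one unit of mass entering $s$ incurs the priced cost
$$\sum_vp_s(v)\min\{c_s(v),\underline c_s+\Delta_s\}=\Phi_s.$$
The priced objective of this solution is thus $W$, while its minimum is $F$. □

**Lemma 3.** *In a round of slot $t$, let $C$ be the service cost of the candidate, and let $X$ be its distance from the default placement before the update. Then $\mathbb E[C+2X]\le\Lambda F+2k\Lambda B_t$.*

*Proof.* Whether $s$ is visited depends only on defaults and coins at proper ancestor intervals, so it is independent of $h_s$. By downward induction, $s$ is visited with probability $z_s$, and the two kinds of choice have probabilities $a_{s,v}$ and $b_{s,v}$. The total usage vector $\tilde y$ of the candidate therefore has mean $y=\sum_sy_s$.

A VNF can differ from the default placement only if it is contained in the interval of an overridden state. Hence $\mathbb EX\le\sum_{s,v}\Delta_sb_{s,v}$.

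For $q\in V\cup E$, the load $\tilde y(q)$ is a sum of independent contributions, one per chain. Each lies in $[0,U]$, where $U=kB_t$. For $\theta>0$, convexity gives
$$\mathbb E\exp\big(\theta\tilde y(q)/U\big)\le\exp\big((\mathrm e^\theta-1)y(q)/U\big).$$
Take $\theta=\ln\ln m$. By Jensen's inequality,
$$\mathbb E\max_v\tilde y(v)\le\frac U\theta\ln\sum_v\mathbb E\exp\big(\theta\tilde y(v)/U\big)\le\Lambda\big(U+\max_vy(v)\big).$$
The same bound holds for links. So $\mathbb EC\le\Lambda\|y\|+2\Lambda U$, and the claim follows from $\Lambda\ge2$. □

**Lemma 4.** *In each round, the default placement moves an expected distance of at most $W/6$.*

*Proof.* Start a descent at $s$ that follows the defaults. Let $\Xi_s$ be the expected sum of $\bar\xi_{s'}$ over the internal states $s'$ it visits. Then $\Xi_s=0$ at leaves, and otherwise
$$\Xi_s=\sum_vp_s(v)\big(\xi_s(v)+\Xi_{s_v^-}+\Xi_{s_v^+}\big).$$

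We claim that $\Xi_s\le j\min\{\Phi_s,\Delta_s\}$ if the interval of $s$ has height $j$. The induction hypothesis and $\Delta_{I^-}+\Delta_{I^+}\le\Delta_I$ give
$$\Xi_{s_v^-}+\Xi_{s_v^+}\le(j-1)\min\{c_s(v),\Delta_s\}.$$
Also $\xi_s(v)\le\min\{c_s(v),\Delta_s\}$. Thus $\Xi_s\le j\sum_vp_s(v)\min\{c_s(v),\Delta_s\}$. This last sum is at most $\Delta_s$ and at most $\Phi_s$, which proves the claim.

A VNF moves in the default placement only if a default is redrawn at a state that was visited before the update and whose interval contains the VNF. A redraw at $s$ has probability $\bar\ell_s$, independently of the visit, and $\Delta_s\bar\ell_s=\varepsilon\bar\xi_s$. The expected distance is therefore at most $\varepsilon\sum_r\Xi_{s_r}\le\varepsilon kW=W/6$. □

**Lemma 5.** *Fix an internal state $s$, an N-PoP $v$, and a block of consecutive rounds in which $c_s(v)<\infty$. With sums taken over the block,*
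$$(1-\varepsilon)^3\sum\Phi_s\le\sum c_s(v)+\Gamma\Delta_s/\varepsilon.$$
*The last term can be omitted if $p_s(v)=1$ at the start of the block.*

*Proof.* If $\Delta_s=0$, then $\Phi_s=\underline c_s\le c_s(v)$. Otherwise, let $\psi=p_s(v)+\varepsilon/n$, and let $\psi'$ be its value after one update. By (2),
$$\psi'\ge\psi\big(1-\ell_s(v)+(1-\varepsilon)\bar\ell_s\big)\ge\psi\big(1-\ell_s(v)\big)\big(1+(1-\varepsilon)\bar\ell_s\big).$$
For $0\le u\le\varepsilon$ we have $\ln(1+u)\ge(1-\varepsilon)u$ and $\ln(1-u)\ge-u/(1-\varepsilon)$. Therefore
$$\ln\psi'-\ln\psi\ge(1-\varepsilon)^2\bar\ell_s-\frac{\ell_s(v)}{1-\varepsilon}.$$

Since $\varepsilon/n\le\psi\le1+\varepsilon/n$, the left side sums over the block to at most $\Gamma$. It sums to at most 0 if $p_s(v)$ starts at 1. Summing and multiplying by $(1-\varepsilon)\Delta_s/\varepsilon$ gives
$$(1-\varepsilon)^3\sum\bar\xi_s\le\sum\xi_s(v)+\Gamma\Delta_s/\varepsilon,$$
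without the last term in the second case. Now add $\sum\underline c_s$ to both sides, and use $\underline c_s\ge0$ and $\underline c_s+\xi_s(v)\le c_s(v)$. □

**Lemma 6.** *Summed over all rounds of all slots, $\sum W\le2H\,\mathrm{Svc}^*+120k^2\Gamma\,\mathrm{Mig}^*$.*

*Proof.* In each round, the comparator's placement determines a state $s_I$ for each interval $I$. If $I$ is internal, it also determines a host $v_I$ for the pivot, and
$$c_{s_I}(v_I)=\Phi_{s_{I^-}}+\Phi_{s_{I^+}}<\infty.$$
Let $S_I$ be the sum of $\Phi_{s_I}$ over all rounds. Let $\nu_I$ be the number of slots in which the comparator moves the pivot or an endpoint of $I$.

Cut the sequence of rounds at the start of each of these slots. The pair $(s_I,v_I)$ is constant on each resulting block. In the possibly empty block before the first cut, $v_I$ is the initial host of the pivot, so $p_{s_I}(v_I)$ starts at 1. Lemma 5 gives
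$$(1-\varepsilon)^3S_I\le S_{I^-}+S_{I^+}+\nu_I\Gamma\Delta_I/\varepsilon.$$
The trees have height at most $k$, and $(1-\varepsilon)^{3k}\ge1/2$. Unrolling this inequality in all chains yields
$$\sum W\le2\sum_{I\text{ leaf}}S_I+\frac{2\Gamma}{\varepsilon}\sum_{I\text{ internal}}\nu_I\Delta_I.$$

By Lemma 1, $\sum_I\nu_I\Delta_I\le10k\,\mathrm{Mig}^*$. For a leaf $I$, the comparator's usage vector lies in $K_{s_I}$. So in one round the leaf values add up to at most $\langle g,y^*\rangle\le\|y^*\|$, where $y^*$ is the comparator's total usage in that slot. Each slot has $H$ rounds, so $\sum_{I\text{ leaf}}S_I\le H\,\mathrm{Svc}^*$. □

We can now prove the theorem.

*Proof of Theorem 1.* The default placement starts at the initial placement. By the triangle inequality, $\mathrm{Mig}$ is at most the total movement of the default placement plus twice the sum of $X$ over the deployed candidates.

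By Lemma 2 and $H\ge\Lambda$, the value $\Lambda F$ of the selected round is at most the sum of $W$ over the rounds of its slot. The selection is deterministic, so Lemma 3 applies to that round. Lemmas 3, 4 and 6 give
$$
\begin{aligned}
\mathbb E[\mathrm{Svc}+\mathrm{Mig}]&\le\tfrac76\sum W+2k\Lambda\sum_tB_t\\
&\le\tfrac73H\,\mathrm{Svc}^*+140k^2\Gamma\,\mathrm{Mig}^*+2k\Lambda\sum_tB_t.
\end{aligned}
$$
Moreover, $\frac73H\le\frac73(\Lambda+1)\le4\Lambda$.

It remains to keep the numbers short. After each update in slot $t$, round every $p_s$ to a distribution whose entries are multiples of $\zeta_t$, a negative power of two, changing each entry by at most $\zeta_t$. Adjust each $h_s$ independently by a maximal coupling, which changes it with probability at most $n\zeta_t$.

Per interval and round, this adds at most $n\zeta_t\Delta_I$ in Lemma 4. It lowers $\ln\psi$ by at most $n\zeta_t/\varepsilon$, and so adds at most $n\zeta_t\Delta_I/\varepsilon^2$ in Lemma 5. The final bound grows by at most $3Hn\zeta_t\varepsilon^{-2}\sum_I\Delta_I$ for slot $t$. A $\zeta_t$ of polynomial bit length makes this at most $B_t$, and the coefficient $3k\Lambda$ covers it. □

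The first corollary takes $B_t=\hat B_t$, which needs no knowledge of the future.

**Corollary 1.** *For every fixed demand sequence of granularity $\rho$ and every schedule,*
$$\mathbb E[\mathrm{Svc}+\mathrm{Mig}]\le(4+3k\rho)\Lambda\,\mathrm{Svc}^*+140k^2\ln(1+6kn)\,\mathrm{Mig}^*.$$
*In particular, for constant $k$ and $D$, PDS is $O(\log n)$-competitive on all demand sequences.*

*Proof.* Every schedule respects these caps, and $\sum_t\hat B_t\le\rho\sum_tOPT_t\le\rho\,\mathrm{Svc}^*$. □

For a single slot we can instead search for the right cap.

**Corollary 2.** *For the one-slot problem without migration costs, a solution of cost at most $20k\Lambda\cdot OPT_1$ can be found in polynomial time with probability at least $1-1/n$.*

*Proof.* Set all $\delta_{r,x}=0$. Try the caps $2^i\min_v\omega_v\cdot\max_rl_r(1)$ for $0\le i\le\lceil\log_2D\rceil$, skipping those with an infeasible LP. Every solution respects the largest cap.

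Let $B$ be the smallest of these caps that a fixed optimal solution respects. Either $B$ is the first cap, so that $B\le OPT_1$, or some hop of that solution uses more than $B/2$ of some resource. In both cases $B\le2\,OPT_1$. Theorem 1 bounds the expected cost for this cap by $10k\Lambda\cdot OPT_1$. Run each cap $\lceil\log_2(2n)\rceil$ times, keep the best result, and apply Markov's inequality. □

## 3 Limits of SFC Placement with Migration Costs

Both constructions below index chains by the $P^2$ affine functions $\phi:\mathbb F_P\to\mathbb F_P$, where $P$ is prime. Such a function is determined by its values at two distinct points. For a uniformly random $\phi$, these two values are independent and uniform.

### 3.1 The Factor on the Migration Cost

The next theorem shows that the logarithm on $\mathrm{Mig}^*$ remains even if a polynomial loss is allowed on the other terms.

**Theorem 2.** *For infinitely many $n$, there is an instance with $k=1$ and $D=1$ that has the following property. Suppose a randomized online algorithm has expected cost at most $\kappa_1(\mathrm{Svc}^*+\sum_t\hat B_t)+\kappa_2\mathrm{Mig}^*$ for all demand sequences and all schedules, where $0\le\kappa_1\le n^{1/5}$ and $\kappa_2\ge0$. Then $\kappa_2\ge\frac15\ln n-2$.*

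*Proof.* Take an integer $J\ge2$ and a prime $P\in[J^3,2J^3]$. Let $V=\{1,\dots,J\}\times\mathbb F_P$, so that $n^{1/5}\le J$. There is one single-VNF chain for each affine $\phi$. Its unit operating cost is 0 on the N-PoPs $(i,\phi(i))$ and 1 elsewhere. All $\omega_v$ and all migration costs are 1, and $\gamma=0$.

Draw a uniform permutation $i_1,\dots,i_J$ of $1,\dots,J$. For $j=1,\dots,J-1$, stage $j$ has one slot for each N-PoP $(i,u)$ with $i\in\{i_1,\dots,i_j\}$. We say that this slot *tests* $(i,u)$. In it, the chains with $\phi(i)=u$ have demand 1, and the others have demand 0.

The comparator moves every chain to $(i_J,\phi(i_J))$ in the first slot, so $\mathrm{Mig}^*\le P^2$. The chains active in a slot agree at some $i\ne i_J$, and hence differ at $i_J$. Each slot thus has service cost 1 and $\hat B_t=1$. There are at most $PJ^2/2$ slots, so $\mathrm{Svc}^*+\sum_t\hat B_t\le P^2/J$.

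Now suppose that the online algorithm has chain $\phi$ on $(i,u)$ just before stage $j$. Given the past, $i\in\{i_1,\dots,i_j\}$ holds with probability at least $1/(J-j+1)$. In that event, one of the following happens during the stage:

- the chain migrates;
- it pays operating cost 1 in the slot testing $(i,\phi(i))$;
- it adds 1 to the load of the tested N-PoP in that slot.

The congestion cost of a slot is at least the load of its tested N-PoP, so these charges add up. The expected cost is at least
$$P^2\sum_{j=1}^{J-1}\frac1{J-j+1}\ge P^2(\ln J-1).$$
Hence $\kappa_1/J+\kappa_2\ge\ln J-1$. The claim follows from $\kappa_1\le n^{1/5}\le J$. □

### 3.2 The Dependence on Granularity

Corollary 2 has no dependence on $\rho$. We now show that this cannot be achieved over many slots.

We use the hardness of Label Cover [2], [3]. An instance has a regular bipartite graph, an alphabet $\Sigma$, and a set of accepted label pairs for each edge. For every fixed $\eta'\in(0,1)$, there is a quasi-polynomial-time reduction from SAT with the following property. Satisfiable formulas give instances in which some labeling satisfies every edge. Unsatisfiable formulas give instances in which no labeling satisfies more than a $2^{-\log^{1-\eta'}L}$ fraction of the edges, where $L$ is the instance size. Duplicating vertices makes the degrees on the two sides equal without changing the best fraction.

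**Theorem 3.** *Fix $\eta\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm approximates the minimum of $\mathrm{Svc}+\mathrm{Mig}$ within $2^{\log^{1-\eta}n}$ on instances of unrestricted granularity. This holds for $k=3$, even with all demands known in advance.*

*Proof.* Take a Label Cover instance for $\eta'=\eta/2$, with $n_0$ vertices and edge set $\mathcal E$. Choose an integer $\tau=2^{\Theta(\log^{1-\eta'}L)}$ such that, in the unsatisfiable case, every labeling satisfies less than a $1/(64\tau^2)$ fraction of the edges. Let $\sigma=|\Sigma||\mathcal E|$, let $P$ be the least prime that is at least $2\sigma n_0|\Sigma|$, and put $Q=n_0P\sigma$. Identify the vertex–label pairs $(u,a)$ with distinct elements of $\mathbb F_P$.

*Network.* Set $\beta=\lambda^v=1$ and $\gamma=0$. For each pair $(u,a)$ and each $i\in\mathbb F_P$, create a *shared* N-PoP $(u,a,i)$ of capacity 1.

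For each edge $uw$, with $u$ on the left, and each affine $\phi$, create a chain $r$ of three VNFs. Give it two *spare* N-PoPs $o_r,o_r'$ of capacity $1/\sigma$. For each accepted pair $(a,b)$, give it a *choice* N-PoP of capacity 1. This N-PoP has links from $o_r$ and $(u,a,\phi(u,a))$, and links to $o_r'$ and $(w,b,\phi(w,b))$. There are no other links.

VNF 2 has unit operating cost 0 on the choice N-PoPs of its own chain. VNFs 1 and 3 have cost 0 on shared and spare N-PoPs. All other unit operating costs are $\tau Q$. Migrating VNF 2 costs $\tau Q$, and the other VNFs migrate for free.

*Demands.* A *pass* has one slot for each shared N-PoP $(u,a,i)$. In that slot, the chains whose edge contains $u$ and whose function has $\phi(u,a)=i$ have demand 1. The others have demand 0. The horizon consists of $\tau|R|$ passes. The construction has size polynomial in $L$.

*Satisfiable case.* Move each VNF 2 once, to the choice N-PoP given by a satisfying labeling. This costs at most $\tau|R|Q$.

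Consider the slot of $(u,a,i)$. If $a$ is the label of $u$, put VNFs 1 and 3 on their spare N-PoPs, at service cost $\sigma$. Otherwise, put them on the shared N-PoPs adjacent to VNF 2. These belong to pairs other than $(u,a)$. Two values determine $\phi$, so each of them hosts at most $|\mathcal E|$ active VNFs.

A pass therefore has service cost at most $n_0P\sigma+n_0|\Sigma|P|\mathcal E|=2Q$. The total cost is at most $3\tau|R|Q$.

*Unsatisfiable case.* Suppose that some pass costs less than $\tau Q$. Then no VNF 2 migrates during it, and no operating cost is paid. Every chain is active at some time in the pass, so its VNF 2 stays on one of its choice N-PoPs. Say that the chain *designates* the two shared N-PoPs adjacent to that one. Whenever the chain is active, reachability forces each of its VNFs 1 and 3 onto the corresponding designated or spare N-PoP.

Call a shared N-PoP *costly* if its slot has service cost at least $\sigma$. Fewer than $\tau n_0P$ are costly. In the slot of a non-costly N-PoP, every chain designating it is active and uses no spare N-PoP. So fewer than $\sigma$ chains designate it. In total, at most $\sigma n_0|\Sigma|P\le P^2/2$ chains designate some non-costly N-PoP.

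Let $\pi_{u,a}$ be the fraction of values $i$ for which $(u,a,i)$ is costly. For each edge $uw$, at least half of its $P^2$ chains designate two costly N-PoPs. Pairwise independence and the union bound give
$$\sum_{(a,b)\text{ accepted by }uw}\pi_{u,a}\pi_{w,b}\ge\tfrac12.$$
The numbers $\Pi_u=\sum_a\pi_{u,a}$ have average below $\tau$. By regularity, at least half of the edges have $\Pi_u,\Pi_w\le4\tau$. Label each $u$ independently, choosing $a$ with probability $\pi_{u,a}/\Pi_u$. The expected fraction of satisfied edges is at least $1/(64\tau^2)$, a contradiction.

So every pass costs at least $\tau Q$, and the total cost is at least $\tau^2|R|Q$. The two cases differ by a factor of $\tau/3$. Since $n$ is polynomial in $L$, this exceeds any constant multiple of $2^{\log^{1-\eta}n}$ for large $L$. □

## 4 Related Work

The model and the guarantee that we extend are due to Shang, Liu and Yang [1]. The factor $\log n/\log\log n$ in Lemma 3 is the classical one for the randomized rounding of Raghavan and Thompson [4]. Even, Rost and Schmid [5] and Rost and Schmid [6] apply randomized rounding to service chains and virtual networks. Bansal et al. [7] use stronger relaxations for tree-shaped requests and also treat arrivals and departures. The framework of Bamas, Li and Rohwedder [8] trades running time for better rounding of long dynamic programs. None of these four works charges for migration, and we do not improve their dependence on request size.

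For changing demands, Jia et al. [9] scale service chains across datacenters by regularization and dependent rounding, with an objective other than maximum congestion. Gupta, Talwar and Wieder [10] study transition costs for matroids and matchings. The closest general result is that of Bhattacharya et al. [11], who maintain solutions of packing–covering constraints with logarithmically competitive weighted $\ell_1$ movement. For balancing single jobs they obtain better load factors than ours, comparing their recourse with schedules that are near-optimal at every step. Our comparator may trade service cost against migration freely. Our placements also consist of linked VNFs with unequal migration costs and routed flows.

Several of our tools come from online learning and metrical task systems. Update (2) is a variant of the variable-share rule of Herbster and Warmuth [12], which Blum and Burch [13] applied to task systems. Redrawing a choice with probability proportional to its loss follows Geulen, Vöcking and Winkler [14]. Coester and Lee [15] run one learner per tree node on derived costs and bound service and movement costs separately. Our states share such learners among the $n^k$ placements, and overrides keep the number of rounds independent of the size of the costs. Coester, Huang and Mitzenmacher [16] linearize a norm by a changing norming functional in online clustering, much as our prices do. Theorem 2 realizes the harmonic lower bound of Borodin, Linial and Saks [17] through demand changes alone. The last step of Theorem 3 is the usual random decoding for Label Cover.

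## 5 Conclusion and Future Work

We extended the guarantee for joint SFC placement and routing from one slot to online demands with arbitrary migration costs. For constant chain length and granularity, the algorithm loses $O(\log n/\log\log n)$ on the service cost of the best schedule and $O(\log n)$ on its migration cost. The resulting competitive ratio is optimal up to a constant. Under a standard complexity assumption, the granularity cannot be dropped from the multi-slot guarantee, although it can for one slot.

Our lower bounds do not determine the best dependence on $k$ or $\rho$, nor the best factor on the service cost alone. These questions remain open, and the algorithm has yet to be evaluated on demand traces.
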